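# A Short Correctness Proof for Max-Strategy Iteration over the Rationals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gawlitza and Seidl showed that strategy improvement, combined with linear programming, computes the exact least solution of a system of equations built from addition, multiplication by positive constants, minimum and maximum. We give a short proof of this theorem. Once the components equal to $-\infty$ are set aside, an order argument shows that each iterate is the least post-solution above a strictly smaller vector. Such an iterate is the supremum of the finite pre-solutions of the current subsystem. Hence no strategy is visited twice, and two linear programs suffice per strategy. The same proof covers infinite values and linear programming operators in right-hand sides. Evaluating these operators costs one further linear program per strategy and level of nesting. In particular, three linear programs per strategy give the abstract semantics of an affine program over a template constraint matrix domain.

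## 1 Introduction

Many numerical program analyses describe their invariants by a system of monotone equations. The unknowns are bounds on linear combinations of program variables [13], and the least solution is the best invariant that the analysis can deliver. Plain iteration need not reach this solution, and widening may overshoot it. Strategy iteration instead solves a sequence of simpler systems. Costan et al. [2] obtain these systems by choosing arguments of minimum operators, which gives a solution but not always the least one.

Gawlitza and Seidl [5] choose arguments of maximum operators and always reach the least solution; see also the journal version [6]. Consider a system with $n$ variables and $m$ maximum operators. Let $\Pi(m+n)\le 2^{m+n}$ be the worst-case number of strategies that their algorithm visits. They show that $2n\cdot\Pi(m+n)$ linear programs (LPs) suffice [5, Theorem 4]. When right-hand sides may contain LP-operators, their bound is $3n\cdot\Pi(m+n)$ [5, Theorem 6]. This in turn yields the abstract semantics of affine programs [5, Theorem 7].

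We give a new proof for the same algorithm. On every system, with or without LP-operators, it needs at most $2\cdot\Pi(m+n)$ LPs and $\Pi(m+n)$ evaluations of the right-hand sides. An evaluation takes $d$ LPs if LP-operators are nested at most $d$ deep. Theorems 4 and 7 of [5] follow, without their factor for the number of variables. So does Theorem 6 if an evaluation is charged as one LP, which is how we read its constant 3. We justify that charge for $d\le1$. If every LP is counted, our total is $(d+2)\cdot\Pi(m+n)$, which is within the bound of Theorem 6 only for $d\le 3n-2$. The cost of evaluation is not analyzed in [5].

The difficulty is that a selected subsystem can have many solutions, and the algorithm generally needs neither the least nor the greatest. In [5], the right one is singled out by *consistency*, a condition on a set of derived constraints. The proof eliminates variables from basic systems, passes to conjunctive systems by min-strategies, and reaches LP-operators by duality. Gawlitza and Monniaux [3] work with a notion of *feasibility* instead. Monniaux and Seidl [11] take uniqueness for bounded systems from the earlier work and treat unbounded systems with a symbolic upper bound.

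The closest predecessor of our argument is due to Gawlitza and Seidl [7]. Their Lemma 6 concerns a finite fixpoint of a monotone, order-concave map. If it is the least fixpoint above a strictly smaller *pre-fixpoint*, then it is the greatest finite pre-fixpoint. Such a smaller pre-fixpoint need not exist [7, Example 3]. They therefore impose the condition on each block of an ordered partition of the variables [7, Definition 1].

Our observation is that the smaller vector need not be a pre-fixpoint at all. We can then take, in each component, the last value held before the current one. One induction shows that the current iterate is the least post-fixpoint above this vector (Lemma 3). Now reflect a pre-fixpoint through the iterate and keep the image close to the iterate. By concavity the image is a post-fixpoint. So it lies above the iterate, and the pre-fixpoint lies below (Lemma 4). The correctness proof needs no derived constraints, variable elimination, partitions, continuity or dual programs.

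Several ingredients are known. Deriving uniqueness from monotonicity and concavity is classical [9, 10]. Baldan et al. [1, Lemma 3.12] prove a global relative of our Lemma 3 for non-expansive maps. That no strategy recurs when each subsystem is given its greatest solution is shown in [11, Lemma 1]. The encoding of LP-operators by fresh variables, the use of a homogeneous LP to detect infinite values, and the reduction from programs all follow [5].

Section 2 introduces the equations, and Section 3 contains the proof. Section 4 translates affine programs into equations. Section 5 counts the LPs spent on evaluation, and Section 6 concludes.

## 2 Rational Equations and LP-Operators

We compute in $\overline{\mathbb R}=\mathbb R\cup\{-\infty,\infty\}$, with $-\infty+\infty=-\infty$. Maximum and minimum are written $\vee$ and $\wedge$. Vectors are ordered componentwise, and $x\ll y$ means that $x_v<y_v$ for every index $v$. A vector is *finite* if all its entries are real. For $A\in\mathbb R^{k\times q}$ and $c\in\mathbb R^q$, the *LP-operator* $LP_{A,c}:\overline{\mathbb R}^k\to\overline{\mathbb R}$ is

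$$LP_{A,c}(b)=\sup\{c^T\xi\mid \xi\in\mathbb R^q,\ A\xi\le b\},\qquad \sup\emptyset=-\infty .$$

A *system with LP* consists of equations $\mathbf x_1=e_1,\dots,\mathbf x_n=e_n$ whose right-hand sides are generated by

$$e::=a\mid \mathbf x_i\mid e+e\mid \beta\cdot e\mid e\wedge e\mid e\vee e\mid LP_{A,c}(e,\dots,e),$$

where $a\in\overline{\mathbb R}$ and $0<\beta<\infty$. If no $LP_{A,c}$ occurs, we speak of *rational equations*. The proofs do not need the numbers to be rational.

The value of $e$ under an assignment $\mu$ is $[\![e]\!]\mu$. We call $\mu$ a *pre-solution*, *solution* or *post-solution* if $\mu(\mathbf x_i)$ is, respectively, $\le$, $=$ or $\ge[\![e_i]\!]\mu$ for all $i$. Likewise, $x$ is a *pre-fixpoint* of a map $f$ if $x\le f(x)$, and a *post-fixpoint* if $x\ge f(x)$.

We use two textbook facts.

* If $f$ is a monotone self-map of a complete lattice and $x\le f(x)$, then there is a least post-fixpoint above $x$, and it is a fixpoint [14]. In particular, every system has a least solution.
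* A linear function that is bounded above on a non-empty polyhedron $\{w\mid Mw\le h\}$ attains its supremum there. If it is not bounded above, then it is positive at some $u$ with $Mu\le0$ [12].

By the second fact, for real $r$ and $b\in\overline{\mathbb R}^k$,

$$r\le LP_{A,c}(b)\iff \text{some }\xi\text{ satisfies } A\xi\le b\text{ and } r\le c^T\xi. \tag{1}$$

All operators other than $\vee$ are LP-operators. Indeed,

$$b_1+b_2=\sup\{\xi_1+\xi_2\mid\xi_1\le b_1,\ \xi_2\le b_2\},\qquad b_1\wedge b_2=\sup\{\xi\mid\xi\le b_1,\ \xi\le b_2\},$$

and $\beta\cdot b=\sup\{\beta\xi\mid\xi\le b\}$. The case $\beta=1$ gives the identity.

Let $V$ be a finite set. We call $f:\overline{\mathbb R}^V\to\overline{\mathbb R}^V$ an *LP-map* if each component $f_v(x)$ is a constant or has the form $LP_{A,c}(x_{v_1},\dots,x_{v_k})$ with distinct $v_1,\dots,v_k$. In the second case, $f_v$ *reads* $v_1,\dots,v_k$. By (1), for finite $y$ the condition $y_v\le f_v(y)$ then says that

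$$A\xi\le(y_{v_1},\dots,y_{v_k})^T,\qquad y_v\le c^T\xi \tag{2}$$

holds for some value of fresh variables $\xi$. For a constant component, the condition is a single linear inequality, which may be void or unsatisfiable.

**Lemma 1.** *Let $f$ be an LP-map and $v\in V$.*

*(a) The component $f_v$ is monotone. Its value is $-\infty$ whenever it reads an entry $-\infty$.*

*Now let $x$ have no entry $-\infty$, and let $r\le f_v(x)$ be real.*

*(b) If $y$ is finite, $y_v\le f_v(y)$ and $0<\lambda<1$, then $\lambda r+(1-\lambda)y_v\le f_v(\lambda x+(1-\lambda)y)$.*

*(c) There is a finite $w\le x$ with $r\le f_v(w)$.*

*Proof.* The claims are trivial for constants, and (a) is immediate from the definition. For (b), take the corresponding convex combination of the two witnesses given by (1). For (c), let $\xi$ witness $r\le f_v(x)$. Put $w_{v_j}=(A\xi)_j$, and choose the other entries of $w$ real and below those of $x$. □

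## 3 Least Solutions by Strategy Improvement

Fix a system $\mathcal E$, with or without LP, that has $n$ variables, $m$ maximum operators and least solution $\mu^*$. As in [5], replace each right-hand side $e_i$ by $\rho_i=e_i\vee-\infty$. The occurrences of subexpressions in the resulting system are its *nodes*, and the $\rho_i$ are its *roots*.

A *strategy* $\pi$ selects one argument $\pi(e)$ at each of the $m+n$ maximum nodes $e$. Replacing every maximum by its selected argument turns an expression $e$ into $e\pi$, and the system $\mathcal E$ into a *conjunctive* system $\mathcal E(\pi)$.

**Algorithm 1** (Gawlitza and Seidl [5]). Let $\pi_0$ select $-\infty$ at every root, and let $\mu_0$ map every variable to $-\infty$. For $t=1,2,\dots$, perform round $t$:

1. If $\mu_{t-1}$ solves $\mathcal E$, return it.
2. Obtain $\pi_t$ from $\pi_{t-1}$ by *switching* exactly those maximum nodes whose unselected argument has a strictly greater value under $\mu_{t-1}$ than the selected one.
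3. Let $\mu_t$ be the least solution of $\mathcal E(\pi_t)$ with $\mu_t\ge\mu_{t-1}$.

At every maximum node, $\pi_t$ selects an argument of maximal value under $\mu_{t-1}$. Structural induction therefore gives, for every node $e$,

$$[\![e\pi_t]\!]\mu_{t-1}=[\![e]\!]\mu_{t-1}\ge[\![e\pi_{t-1}]\!]\mu_{t-1}. \tag{3}$$

The inequality is strict if $e$ is switched in round $t$, because then $[\![e]\!]\mu_{t-1}>[\![\pi_{t-1}(e)]\!]\mu_{t-1}\ge[\![e\pi_{t-1}]\!]\mu_{t-1}$.

By (3), the solution $\mu_{t-1}$ of $\mathcal E(\pi_{t-1})$ is a pre-solution of $\mathcal E(\pi_t)$. So $\mu_t$ exists and is the least *post*-solution of $\mathcal E(\pi_t)$ above $\mu_{t-1}$. Since $\mu^*$ is a post-solution of every $\mathcal E(\pi)$, induction gives $\mu_t\le\mu^*$. Moreover $\mu_t\neq\mu_{t-1}$, since otherwise $\mu_{t-1}$ would solve $\mathcal E$ by (3). Thus

$$\mu_0<\mu_1<\mu_2<\cdots\le\mu^*, \tag{4}$$

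and the algorithm can only return $\mu^*$. It remains to show that $\mu_t$ depends on $\pi_t$ alone, and to compute it.

*Example 1.* Let $g=(\tfrac12\mathbf x_1+1)\wedge(2\mathbf x_1+1)$, and consider

$$\mathbf x_1=0\vee g,\qquad \mathbf x_2=\mathbf x_1\vee(\mathbf x_2+\mathbf x_1-1).$$

The algorithm runs as follows.

| $t$ | $\mathcal E(\pi_t)$ | $\mu_t$ |
|---|---|---|
| 1 | $\mathbf x_1=0,\quad \mathbf x_2=-\infty$ | $(0,-\infty)$ |
| 2 | $\mathbf x_1=g,\quad \mathbf x_2=\mathbf x_1$ | $(2,2)$ |
| 3 | $\mathbf x_1=g,\quad \mathbf x_2=\mathbf x_2+\mathbf x_1-1$ | $(2,\infty)$ |

The equation $\mathbf x_1=g$ has the four solutions $-\infty,-1,2,\infty$, and the third is the one required. □

To handle nested expressions, we give each node its own coordinate. Let $V$ be the set of nodes. The strategy $\pi_t$ defines an LP-map $f^t$ on $\overline{\mathbb R}^V$:

$$f^t_v(x)=\begin{cases}a&\text{if $v$ is the constant $a$,}\\ x_{\rho_i}&\text{if $v$ is an occurrence of $\mathbf x_i$,}\\ x_{\pi_t(v)}&\text{if $v$ is a maximum node,}\\ \omega(x_{v_1},\dots,x_{v_k})&\text{if $v=\omega(v_1,\dots,v_k)$ for another operator $\omega$.}\end{cases}$$

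Put $z^t_v=[\![v\pi_t]\!]\mu_t$, and let all entries of $z^{-1}$ be $-\infty$. Note that $z^t_{\rho_i}=\mu_t(\mathbf x_i)$. The next lemma restates the algorithm in these coordinates.

**Lemma 2.** *(a) The vector $z^t$ is a fixpoint of $f^t$, and it is the least post-fixpoint of $f^t$ above $z^{t-1}$.*

*(b) If $v$ is switched in round $t$, then $z^t_v>z^{t-1}_v$.*

*Proof.* The vector $z^t$ is a fixpoint because $\mu_t$ solves $\mathcal E(\pi_t)$. From (3) and $\mu_t\ge\mu_{t-1}$ we get $z^t\ge z^{t-1}$ and (b).

Let $x\ge z^{t-1}$ be a post-fixpoint of $f^t$, and put $\nu(\mathbf x_i)=x_{\rho_i}$. By structural induction, $x_v\ge[\![v\pi_t]\!]\nu$ for all $v$. For $t\ge1$, this makes $\nu$ a post-solution of $\mathcal E(\pi_t)$ above $\mu_{t-1}$, so $\nu\ge\mu_t$. For $t=0$, the inequality $\nu\ge\mu_0$ is trivial. In both cases $x\ge z^t$ follows. □

We call a fixpoint $z$ of a map $f$ *locally least* if there is a finite vector $\ell\ll z$ such that every post-fixpoint $x\ge\ell$ of $f$ satisfies $x\ge z$. Such an $\ell$ is a *floor* for $z$.

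Let $L_t$ be the smallest set of nodes that contains each root where $\pi_t$ does not select the added $-\infty$, and that contains, with any node $v$, all nodes read by $f^t_v$. Then $f^t$ restricts to an LP-map $f^t|_{L_t}$ on $\overline{\mathbb R}^{L_t}$. This map is determined by $\pi_t$. Roots outside $L_t$ have value $-\infty$ in $z^t$.

**Lemma 3.** *The vector $z^t|_{L_t}$ is a locally least fixpoint of $f^t|_{L_t}$.*

*Proof.* A root where $\pi_t$ does not select the added $-\infty$ has been switched at some point. By Lemma 2, its value in $z^t$ exceeds $-\infty$. By Lemma 1(a), $z^t_v>-\infty$ then holds for all $v\in L_t$. For each such $v$, we can therefore choose a real $\ell_v<z^t_v$ that is at least as large as every earlier value $z^j_v$ different from $z^t_v$.

Let $x\ge\ell$ be a post-fixpoint of $f^t|_{L_t}$. Extending it by $\infty$ outside $L_t$ gives a post-fixpoint of $f^t$. We prove $x\ge z^j$ for $j=-1,0,\dots,t$ by induction. The case $j=-1$ is trivial. Assume $x\ge z^{j-1}$, put $u=x\wedge z^j$, and consider a node $v$.

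* If $x_v\ge z^j_v$, then $f^j_v(u)\le f^j_v(z^j)=z^j_v=u_v$.
* If $x_v<z^j_v$, then $v\in L_t$ and $\ell_v<z^j_v$. The choice of $\ell_v$ forces $z^j_v=z^t_v$. By Lemma 2, $v$ is not switched in rounds $j+1,\dots,t$. Hence $f^j_v(u)=f^t_v(u)\le f^t_v(x)\le x_v=u_v$.

So $u$ is a post-fixpoint of $f^j$ above $z^{j-1}$. Lemma 2(a) gives $u\ge z^j$, and hence $x\ge z^j$. □

*Example 2.* In round 3 of Example 1, the previous values of the two variables are $0$ and $2$. They stem from different rounds. The vector $(2,\infty)$ is indeed the least post-solution of $\mathcal E(\pi_3)$ above $(0,2)$, although $(0,2)$ is not a pre-solution. □

### 3.1 Solving the Conjunctive Systems

In this subsection, $f$ is any LP-map on any finite index set $V$, and

$$P=\{y\in\mathbb R^V\mid y\le f(y)\}$$

is the set of its finite pre-fixpoints.

**Lemma 4.** *Let $z$ be a locally least fixpoint of $f$.*

*(a) Every $y\in P$ satisfies $y\le z$.*

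*(b) Every finite $w\le z$ lies below some $y\in P$.*

*In particular, $z=\sup P$.*

*Proof.* Let $\ell$ be a floor for $z$.

(a) Put $x=(1+\varepsilon)z-\varepsilon y$, so that $x_v=\infty$ exactly where $z_v=\infty$. Since $\ell\ll z$, we can choose $\varepsilon>0$ so small that $x\ge\ell$. We have $z=\lambda x+(1-\lambda)y$ with $\lambda=1/(1+\varepsilon)$.

Suppose $f_v(x)>x_v$ for some $v$, and choose a real $r$ with $x_v<r\le f_v(x)$. Lemma 1(b) gives

$$f_v(z)\ge\lambda r+(1-\lambda)y_v>z_v,$$

a contradiction. So $x$ is a post-fixpoint above $\ell$, and therefore $x\ge z$. This says that $y_v\le z_v$ wherever $z_v$ is finite.

(b) Let $R=\{y\in\mathbb R^V\mid y\le\ell\vee f(y)\}$ and $s=\sup R$. The set $R$ contains $\ell$, and by monotonicity it is closed under $\vee$. By (2), it is the projection of a finite union of polyhedra. So each coordinate either attains its supremum on $R$ or is unbounded above. Taking the maximum of one suitable point per coordinate, we obtain:

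$$\text{every finite } w\le s \text{ lies below some point of } R. \tag{5}$$

Suppose $f_v(s)>s_v$ for some $v$, and choose a real $r$ with $s_v<r\le f_v(s)$. By Lemma 1(c) and (5), some $y\in R$ has $r\le f_v(y)$. Raising $y_v$ to $r$ keeps $y$ in $R$, which contradicts $r>s_v$. So $s$ is a post-fixpoint above $\ell$, and therefore $s\ge z$.

Now let $w\le z$ be finite. After raising $w$ if necessary, we may assume $w\gg\ell$. By (5), some $y\in R$ satisfies $y\ge w\gg\ell$, and such a $y$ belongs to $P$. □

*Example 3.* The finite pre-solutions of $\mathcal E(\pi_3)$ in Example 1 are the pairs $(y_1,y_2)$ with $1\le y_1\le2$. Their supremum is $(2,\infty)=\mu_3$. □

The floor is needed only in the proof. The computation uses nothing but $f$.

**Lemma 5.** *A locally least fixpoint $z$ of $f$ can be computed by two LPs, each obtained from $f$ in linear time.*

*Proof.* Collect the constraints (2), together with those for the constants. This represents $P$ as the projection of a polyhedron $Q=\{(y,\xi)\mid M(y,\xi)\le h\}$, where $M$ is stored sparsely and has linear size. By Lemma 4(b), $Q$ is not empty. Let $I=\{v\mid z_v=\infty\}$, with indicator vector $1_I$. The first LP is

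$$\text{maximize }\sum_v\sigma_v\quad\text{subject to}\quad M(u,\eta)\le0,\quad \sigma\le u,\quad 0\le\sigma\le1 .$$

If a feasible point has $\sigma_v>0$, then $y_v$ is unbounded on $Q$ in the direction $(u,\eta)$. So $v\in I$ by Lemma 4(a), and every feasible $\sigma$ satisfies $\sigma\le1_I$.

Conversely, fix a finite $w\le z$. By Lemma 4(b), the variable $K$ is unbounded above on the polyhedron given by $(y,\xi)\in Q$ and $y\ge w+K\cdot1_I$. Hence some $(u,\eta)$ satisfies $M(u,\eta)\le0$ and $u\ge1_I$. So the optimal $\sigma$ is $1_I$, which reveals $I$.

The second LP maximizes $\sum_{v\notin I}y_v$ over $Q$. By Lemma 4, its optimal solutions have $y_v=z_v$ for all $v\notin I$. □

### 3.2 The Result

By Lemmas 3 and 4, the vector $z^t|_{L_t}$ is the supremum of the finite pre-fixpoints of $f^t|_{L_t}$. Thus $\mu_t$ depends only on $\pi_t$. By (4), no strategy can occur twice, so the algorithm terminates, and it returns $\mu^*$.

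Step 3 consists of a graph search for $L_t$ and the two LPs of Lemma 5. Steps 1 and 2 need one *evaluation* of $\mathcal E$, that is, the values $[\![e]\!]\mu_{t-1}$ of all nodes $e$. A run through the strategies $\pi_0,\dots,\pi_t$ therefore uses $t+1$ evaluations and $2t$ further LPs.

Let $\Pi(k)\le2^k$ be the largest number of different strategies that Algorithm 1 visits on a system with at most $k$ maximum nodes, roots included. The maximum is taken over systems of the kind under consideration, with or without LP. We have proved:

**Theorem 1.** *Let $\mathcal E$ be a system, with or without LP, that has $n$ variables and $m$ maximum operators. Algorithm 1 visits no strategy twice and returns the least solution of $\mathcal E$. It needs at most $\Pi(m+n)$ evaluations of $\mathcal E$ and at most $2\cdot\Pi(m+n)$ further LPs, each obtained from $\mathcal E$ and the current strategy in linear time.* □

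For rational equations, an evaluation is plain arithmetic. This gives Theorem 4 of [5] without the factor $n$:

**Corollary 1.** *For rational equations with $n$ variables and $m$ maximum operators, $2\cdot\Pi(m+n)$ LPs of linear size suffice to compute the least solution.* □

## 4 Application to Affine Programs

An *affine program* $G=(N,E,\mathsf{st})$ has a finite set $N$ of program points, a start point $\mathsf{st}$, and a finite set $E$ of edges $(p',s,p)$ labeled by statements $s$. States are vectors $\xi\in\mathbb R^q$. A statement is an affine assignment, a non-deterministic assignment to one variable, or a guard $A\xi+b\ge0$. In each case, the statement relates $\xi$ to a successor $\xi'$ exactly when

$$B_s\xi+B'_s\xi'\le h_s,$$

for matrices $B_s,B'_s$ and a vector $h_s$ that can be read off $s$. We write $[\![s]\!]X$ for the set of successors of the states in $X$.

Fix a template constraint matrix $T\in\mathbb R^{k\times q}$ with rows $T_i$ [13]. An abstract value $c\in\overline{\mathbb R}^k$ stands for the set $\gamma(c)=\{\xi\mid T\xi\le c\}$. The least abstract value that covers a set $X$ is $\alpha(X)$, where $\alpha(X)_i=\sup_{\xi\in X}T_i\xi$. The *abstract semantics* of $G$ is the least family $(c_p)_{p\in N}$ such that all entries of $c_{\mathsf{st}}$ are $\infty$ and

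$$c_p\ge\alpha([\![s]\!]\gamma(c_{p'}))\qquad\text{for all }(p',s,p)\in E. \tag{6}$$

By these definitions,

$$\alpha([\![s]\!]\gamma(c))_i=\sup\{T_i\xi'\mid T\xi\le c,\ B_s\xi+B'_s\xi'\le h_s\}.$$

The right-hand side is an LP-operator, say $LP_{s,i}$, applied to $(c,h_s)$. Let $\mathcal E_G$ consist of the equations

$$\mathbf x_{\mathsf{st},i}=\infty,\qquad \mathbf x_{p,i}=\bigvee_{(p',s,p)\in E}LP_{s,i}(\mathbf x_{p',1},\dots,\mathbf x_{p',k},h_s)\quad(p\ne\mathsf{st})$$

for $i=1,\dots,k$, where an empty maximum is $-\infty$. The post-solutions of $\mathcal E_G$ are exactly the families that satisfy (6) and the condition at $\mathsf{st}$. Counting variables and maxima, we obtain:

**Lemma 6.** *The least solution of $\mathcal E_G$ is the abstract semantics of $G$. The system has $k|N|$ variables, no nested LP-operators, and at most*

$$m_\vee=k\sum_{p\in N}\max(\mathit{indeg}(p)-1,0)$$

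*maximum operators, where $\mathit{indeg}(p)$ is the number of edges entering $p$.* □

## 5 Evaluating Systems with LP

Theorem 1 already covers systems with LP, so only the cost of an evaluation remains to be determined. For this we use LP duality in the following form [12]. For finite $b$, the value $LP_{A,c}(b)$ is real if and only if the system

$$A\xi\le b,\qquad A^T\eta=c,\qquad\eta\ge0,\qquad b^T\eta\le c^T\xi \tag{7}$$

is solvable. In that case the value equals $c^T\xi$ for every solution of (7).

**Lemma 7.** *Any finite family of LP-operators can be evaluated at given arguments by a single LP, obtained from the operators and arguments in linear time.*

*Proof.* An argument $-\infty$ makes the value $-\infty$, and rows with argument $\infty$ can be deleted. So assume that all arguments are finite. The value of an operator is $-\infty$ if $A\xi\le b$ is unsolvable. It is given by (7) if that system is solvable, and it is $\infty$ otherwise.

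It therefore suffices to decide and solve a list of independent systems $M_jw_j\le h_j$, two for each operator. Maximize $\sum_j\tau_j$ subject to

$$M_jw_j\le\tau_jh_j,\qquad 0\le\tau_j\le1\qquad\text{for all }j.$$

Each block is satisfied by $(w_j,\tau_j)=(0,0)$. It admits $\tau_j>0$ exactly when the $j$-th system is solvable, and then it admits $\tau_j=1$. So an optimal solution has $\tau_j=1$ precisely for the solvable systems, and $w_j$ solves them. □

Say that $\mathcal E$ has *depth* $d$ if each path in a right-hand side meets at most $d$ symbols $LP_{A,c}$. The operators $+$, $\beta\cdot$, $\wedge$ and $\vee$ do not count. Applying Lemma 7 level by level evaluates $\mathcal E$ with $d$ LPs. Together with Theorem 1, this gives:

**Theorem 2.** *For a system with LP that has $n$ variables, $m$ maximum operators and depth $d$, the least solution can be computed by at most $(d+2)\cdot\Pi(m+n)$ LPs, each constructed in linear time.* □

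Systems of depth 1 thus need $3\cdot\Pi(m+n)$ LPs. This includes the normal form used in Section 5 of [5], where LP-operators are applied to variables only. By Lemma 6, it also includes all systems that arise from programs:

**Theorem 3.** *The abstract semantics of an affine program $G=(N,E,\mathsf{st})$ over a template constraint matrix with $k$ rows can be computed by at most $3\cdot\Pi(m_\vee+k|N|)$ LPs, with $m_\vee$ as in Lemma 6.* □

If all finite numbers in the input are rational, then all these LPs have rational data. All finite components of the result are then rational as well.

## 6 Conclusion

The correctness of max-strategy iteration rests on one invariant: apart from its components $-\infty$, every iterate is a locally least fixpoint. The invariant holds because a node is switched only when its value strictly increases. It identifies the iterate as the supremum of the finite pre-fixpoints, and both termination and the reduction to linear programming follow from this. Our argument does not improve the bound $2^{m+n}$ on the number of strategies.
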